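# Gradient Convergence of the Deep BSDE Method and Regularity of the Driver: A Sharp Rate for Randomized SGD and a Threshold for Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Tang stated that $K$ steps of stochastic gradient descent (SGD) reduce the gradient of the deep BSDE loss to $O(K^{-1/4})$ when the driver has bounded derivatives and the parameters are bounded. This paper shows that the rate depends on the modulus of continuity of those derivatives. A sigmoid architecture and a partition with at least two steps are fixed, the parameters are kept bounded by projection, and the projected gradient is measured in root mean square. For drivers with $\alpha$-Hölder derivatives, the worst-case rate of SGD with the usual randomized output and the best bounded deterministic learning rates is exactly $K^{-\alpha/(1+3\alpha)}$. For bounded continuous derivatives, convergence can be arbitrarily slow. A multilevel method that reuses Brownian paths attains $K^{-\min\{1/3,\,\alpha/(1+\alpha)\}}$, up to a logarithm at $\alpha=1/2$. If $\alpha<1$ and the constants must be independent of the number of components of the BSDE, then no algorithm that queries the sample loss and its gradient beats $K^{-\alpha/(1+\alpha)}$. In this uniform sense, the rate $K^{-1/4}$ is attainable if and only if $\alpha\ge1/3$.

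**Keywords** BSDEs, Deep learning, Nonconvex stochastic programming, Hölder continuity, Lower bounds

**2020 MR Subject Classification** 62L20, 65C30, 90C26, 90C60

## 1 Introduction

The deep BSDE method of E, Han and Jentzen [9] solves a backward stochastic differential equation (BSDE for short) by training neural networks to meet its terminal condition. Han and Long [15] bounded the error of the method by the value of the loss. Jiang and Li [16] treated certain non-Lipschitz coefficients, and Bender and Flierl [3] treated a class of strongly coupled equations. Wang and Tang [18] studied the training itself. Using the randomized stochastic gradient (RSG for short) method of Ghadimi and Lan [13], they stated that the gradient of the loss is $O(K^{-1/4})$ after $K$ steps, for scalar equations and for systems.

Their assumptions require the derivative of the driver $f$ to be bounded, but put no condition on its continuity. Their proof, however, uses a Lipschitz bound for the gradient of the loss [18, Lemma 4.2]. This matters for drivers that behave locally like $|y|^{1+\alpha}$ or $|z|^{1+\alpha}$. We ask how much regularity the rate $K^{-1/4}$ needs, both for their algorithm and for any other.

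For general objectives with Lipschitz gradient, the rates are well understood. Drori and Shamir [8] proved that $K^{-1/4}$ is sharp for stochastic gradient descent (SGD for short), and Arjevani et al. [1] extended this to all algorithms. If samples can be reused and are smooth in mean square, the optimal rate is $K^{-1/3}$ (see [1, 10, 20]). With exact gradients it is $K^{-1/2}$, by Carmon et al. [4].

For $\alpha$-Hölder gradients, Cartis, Gould and Toint [5] obtained the rate $K^{-\alpha/(1+\alpha)}$ with exact gradients. Replacing each gradient by a large batch leads to $K^{-\alpha/(1+3\alpha)}$ (compare Ghadimi [12]). For SGD with one sample per step, Lei et al. [17] obtained the exponents below $\alpha/(2+2\alpha)$. Fatkhullin, Hübler and Lan [11] obtained that exponent, with a lower bound, for heavy-tailed noise. Dereich and Kassing [7] proved almost sure convergence of the gradient along bounded runs. None of the lower bounds above concerns a deep BSDE loss.

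Our contributions are as follows. The partition is fixed and has at least two steps. The upper bounds concern the projected gradient on a bounded parameter set.

1. We determine the worst-case rate of the RSG method for every concave modulus of continuity of the derivative of $f$ (Theorem 4.1). In the Hölder case it is $K^{-\alpha/(1+3\alpha)}$, with one path per step. One scalar equation gives the lower bound for all bounded deterministic learning rates, with or without projection. It follows that [18, Lemma 4.2] is false as stated and that the assumptions of [18] on the equation imply no rate. For Lipschitz derivatives, the rate of [18] is correct and sharp.
2. A multilevel method attains $K^{-\alpha/(1+\alpha)}$ for $\alpha<1/2$ and $K^{-1/3}$ for $\alpha>1/2$, uniformly in the number of components of the BSDE (Theorem 4.2(a)).
3. For $\alpha<1$, no randomized algorithm that queries the loss and its gradient beats $K^{-\alpha/(1+\alpha)}$ uniformly in the number of components, even if expectations are free (Theorem 4.2(b)). So sampling noise does not affect the optimal exponent when $\alpha\le1/2$, and the threshold for $K^{-1/4}$ is $\alpha=1/3$.

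The third result uses the method of Carmon et al. [4], in which each query uncovers one hidden direction. Their hard function is a sum of many terms that can all be steep at once, so its Hölder seminorm grows with the number of terms. We replace it by a function built on a binary tree, with scales suggested by Whitney's example [19]. We know of no earlier lower bound of this order against all randomized algorithms, even for general objectives with Hölder gradients.

Section 2 describes the equations and the algorithm. Section 3 states three results on nonconvex programming. Section 4 proves the main theorems, and Section 5 compares the rates. The results of Section 3 are proved in the Appendix.

## 2 Deep Learning-Based Algorithm

### 2.1 The formulation of the problem

Let $W$ be a $d$-dimensional Brownian motion. We consider

$$
\begin{cases}
X_t=x_0+\displaystyle\int_0^t b(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,\\[2mm]
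Y_t=g(X_T)+\displaystyle\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s,
\end{cases}\tag{2.1}
$$

with values in $\mathbb R^q\times\mathbb R^r\times\mathbb R^{r\times d}$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the operator norm.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. It satisfies

$$
\min\{1,\tau\}\,\omega(s)\le\omega(\tau s)\le\max\{1,\tau\}\,\omega(s),\qquad \omega(s)\ge\min\{1,s\}.\tag{2.2}
$$

The Hölder moduli are $\omega_\alpha(s)=\min\{1,s^\alpha\}$, $0<\alpha\le1$.

Fix $q,d$ and $L\ge1$. The class $\mathcal P(\omega,L)$ consists of the equations (2.1), with arbitrary $r$, that satisfy two conditions.

- We have $|x_0|\le L$. The functions $b,\sigma,g,f$ are $L$-Lipschitz in all their arguments and have norm at most $L$ at the origin.
- The driver is differentiable in $v=(y,z)$, and $\|D_vf(t,x,v)-D_vf(t,x,\tilde v)\|\le L\omega(|v-\tilde v|)$.

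All these equations satisfy Assumptions B(i)–(iii) of [18].

### 2.2 Formulation of the algorithm

Fix $0=t_0<\dots<t_N=T$ with $N\ge2$. Put $h_n=t_{n+1}-t_n$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\xi=(\Delta W_n)_{n<N}$. Let $\mathcal X_n$ be the Euler approximation of $X_{t_n}$.

As in [9], the initial values $\mathcal Y_0=y$ and $\mathcal Z_0=z$ are free parameters. For $1\le n<N$ we set $\mathcal Z_n=\mathcal V_n(\mathcal X_n)$. Here $\mathcal V_n$ is a network with its own parameters, sigmoid hidden layers and a linear output layer. The hidden layers are arbitrary but fixed, with or without biases. Writing $\theta$ for all the parameters, define

$$
\begin{gathered}
\mathcal Y_{n+1}=\mathcal Y_n-h_nf(t_n,\mathcal X_n,\mathcal Y_n,\mathcal Z_n)+\mathcal Z_n\Delta W_n,\\
\phi(\theta,\xi)=|\mathcal Y_N-g(\mathcal X_N)|^2,\qquad \Phi=\nabla_\theta\phi,\qquad \psi(\theta)=\mathbb E\phi(\theta,\xi).
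\end{gathered}\tag{2.3}
$$

Boundedness of the parameters is assumed in [18]. We enforce it by projection. Divide $\theta$ into blocks: $y$, $z$, and one block for each network. Let $\mathcal K$ be the set where every block has norm at most $\rho$, and let $\Pi$ be the projection onto $\mathcal K$. We measure stationarity by the projected gradient

$$
G(\theta)=\theta-\Pi(\theta-\nabla\psi(\theta)).
$$

It equals $\nabla\psi(\theta)$ when the projection is inactive, and in particular when $\rho=\infty$. Since $|G|\le|\nabla\psi|$ on $\mathcal K$, our lower bounds also hold for the gradient itself.

Projection onto a ball divides its argument by a number $1+\lambda_i\ge1$. Hence each block $\theta_i$ satisfies

$$
\nabla_i\psi+\lambda_i\theta_i=(1+\lambda_i)G_i,\qquad 0\le\lambda_i\le\frac{|\nabla_i\psi|}{\rho},\qquad \lambda_i>0\ \Rightarrow\ |\theta_i|\ge\rho-|G_i|.\tag{2.4}
$$

> **Algorithm 1: Randomized Stochastic Gradients**
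>
> **Input:** $K$, a point $\Theta_1\in\mathcal K$, deterministic learning rates $\gamma_1,\dots,\gamma_K>0$.
>
> **for** $k=1,\dots,K$: draw a new copy $\xi_k$ of $\xi$ and set $\Theta_{k+1}=\Pi(\Theta_k-\gamma_k\Phi(\Theta_k,\xi_k))$.
>
> **Output:** $\Theta_R$, where $R$ is independent of the run and $\mathbb P(R=k)$ is proportional to $\gamma_k$.

In [13, 18] the output weights are $2\gamma_k-M\gamma_k^2$, with $M$ a Lipschitz constant of $\nabla\psi$. Such a constant need not exist here. For any number $M$ and $\gamma_k\le1/M$, the two choices give mean square errors within a factor of two of each other.

Unless stated otherwise, $\rho<\infty$. Positive constants $c,C$ may depend on $q,d,L,\rho,\alpha$, the partition and the hidden layers. They never depend on $K$ or $r$.

## 3 The Nonconvex Stochastic Programming

In this section $\mathcal K$ is any compact convex subset of a Euclidean space, $\psi$ is a $C^1$ function, and $G$ is defined as above.

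**Assumptions A** There is $M\ge1$ such that, for all $\theta,\tilde\theta\in\mathcal K$,

(a) $0\le\psi(\theta)\le M$, $\ \mathbb E\Phi(\theta,\xi)=\nabla\psi(\theta)$ and $\mathbb E|\Phi(\theta,\xi)|^2\le M^2$;

(b) $\mathbb E|\Phi(\theta,\xi)-\Phi(\tilde\theta,\xi)|^2\le M^2\omega(|\theta-\tilde\theta|)^2$.

**Theorem 3.1** *Let Assumptions A hold and let $0<s\le1$. With the constant learning rate $\gamma=s\omega(s)$, Algorithm 1 satisfies*

$$
\mathbb E|G(\Theta_R)|^2\le\frac{16M}{K\gamma}+64M^3\omega(s)^2.\tag{3.1}
$$

The proof uses the Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [6].

The next algorithm evaluates each sample at two parameters. It combines the normalized steps of Fang et al. [10], nested and tree-based variance reduction (see [2, 20]), and the allocation of samples in multilevel Monte Carlo (see Giles [14]). For an integer $J\ge0$, put

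$$
s=2^{-J},\quad \varepsilon=s^\alpha,\quad m=2^J\lceil1/\varepsilon\rceil,\quad \Sigma=\sum_{j=0}^J2^{j(\alpha-1/2)},\quad B_j=\lceil\Sigma\,2^{j(\alpha+1/2)}\rceil.
$$

> **Algorithm 2: Multilevel Stochastic Gradients**
>
> **Input:** $J$ and $\theta_0\in\mathcal K$.
>
> **for** $k=0,\dots,m-1$:
>
> 1. Let $j\le J$ be the largest integer such that $2^j$ divides $k$. Draw $B_j$ new samples $\xi$.
> 2. If $j=J$, let $v_k$ be the sample mean of $\Phi(\theta_k,\xi)$. Otherwise, let $v_k$ be $v_{k-2^j}$ plus the sample mean of $\Phi(\theta_k,\xi)-\Phi(\theta_{k-2^j},\xi)$.
> 3. Set $D_k=\theta_k-\Pi(\theta_k-v_k)$ and $\theta_{k+1}=\theta_k-sD_k/\max\{s,|D_k|\}$.
>
> **Output:** $\theta_R$, where $R$ is whichever of two independent uniform indices in $\{0,\dots,m-1\}$ has the smaller $|D_k|$.

**Theorem 3.2** *Under Assumptions A with $\omega=\omega_\alpha$, Algorithm 2 evaluates $\Phi$ at most $8\Sigma^2\varepsilon^{-1-1/\alpha}$ times, and $\mathbb E|G(\theta_R)|^2\le36M^2\varepsilon^2$.*

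**Remark 3.1** The factor $\Sigma^2$ is bounded for $\alpha<1/2$, equals $(J+1)^2$ for $\alpha=1/2$, and has order $\varepsilon^{1/\alpha-2}$ for $\alpha>1/2$. The cost is therefore $O(\varepsilon^{-1-1/\alpha})$, $O(\varepsilon^{-3}\log^2(2/\varepsilon))$ and $O(\varepsilon^{-3})$, respectively.

The lower bound for arbitrary algorithms rests on the following function.

**Theorem 3.3** *Let $0<\alpha<1$. There is a constant $C_\alpha$ such that, for every power of two $m$, some $\Gamma\in C^1(\mathbb R^m)$ has these properties.*

(i) *$|\Gamma(0)|+|\nabla\Gamma(0)|\le C_\alpha$, $\ \Gamma\ge-C_\alpha m$, and $|\nabla\Gamma(x)-\nabla\Gamma(\tilde x)|\le C_\alpha|x-\tilde x|^\alpha$.*

(ii) *All partial derivatives are nonpositive. There is $\bar x\in\mathbb R^m$ with $|\bar x|\le C_\alpha m^{1/(1+\alpha)}$ such that $\partial_i\Gamma(x)=0$ whenever $x_i>\bar x_i$.*

(iii) *If $|x_j|\le1/2$ for all $j\ge k$, then $\Gamma(x)=\Gamma(x_1,\dots,x_k,0,\dots,0)$.*

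(iv) *If $x:[-2,2]\to\mathbb R^m$ is affine and $x_m(t)\le1$ for all $t$, then*

$$
\Big|\int_{-2}^2\nabla\Gamma(x(t))\,dt\Big|\ge\frac{2^\alpha-1}{4}.
$$

Property (iv) is stronger than a pointwise bound on the gradient. We need it because the deep BSDE loss averages the driver along the line $y+z\Delta W_0$, and an algorithm is free to choose $z$.

## 4 Gradient Convergence for the Deep Learning-Based Algorithm

We first check that the results of Section 3 apply.

**Lemma 4.1** *For every equation in $\mathcal P(\omega,L)$, the functions in (2.3) satisfy Assumptions A with a common constant $M$ that does not depend on $r$.*

**Proof** Put $\Xi=1+\sum_n|\Delta W_n|$. Linear growth of $b$ and $\sigma$ gives $|\mathcal X_n|\le C\Xi^N$. Call a random map $H$ on $\mathcal K$ *regular* if

$$
|H(\theta)|+\|DH(\theta)\|\le C\Xi^C,\qquad \|DH(\theta)-DH(\tilde\theta)\|\le C\Xi^C\omega(|\theta-\tilde\theta|).
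$$

The hidden layers have fixed dimensions, and their first two parameter derivatives are bounded by $C(1+|\mathcal X_n|)^2$. Apart from its bias, the output layer is a bilinear map of norm one, whatever $r$ is. Since $\mathcal K$ has diameter at most $C$, (2.2) shows that each $\mathcal Z_n$ is regular.

Suppose that $H=(\mathcal Y_n,\mathcal Z_n)$ is regular, and put $\Lambda=\sup_{\mathcal K}\|DH\|$. The derivatives of $f(t_n,\mathcal X_n,H)$ at $\theta$ and $\tilde\theta$ differ by at most

$$
L\|DH(\theta)-DH(\tilde\theta)\|+L\Lambda\,\omega(\Lambda|\theta-\tilde\theta|).
$$

By (2.2) this composition is regular, and hence so is $\mathcal Y_{n+1}$. By induction, $\mathcal Y_N-g(\mathcal X_N)$ is regular, and so is its squared norm $\phi$. All moments of $\Xi$ are finite. We may therefore differentiate under the expectation, and Assumptions A follow. $\square$

### 4.1 The sharp rate of the RSG method

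In both of our examples $q=d=1$, $X=W$ and $g=0$. We write $\zeta=W_{t_1}$ and fix a smooth function $\beta$ with $\beta(t_1)=1$ and $\beta(t_n)=0$ for $n\ne1$.

In the first example $r=1$. Let $a\not\equiv0$ be smooth, even and compactly supported, with $\mathbb Ea(\zeta)=0$ and $|a|\le1/4$. Set

$$
f(t,x,y,z)=\frac{\beta(t)}{h_1}a(x)\big(1+\Omega(y)\big),\qquad \Omega(y)=\int_0^{|y|}\frac{\omega(s)}{1+s^2}\,ds.\tag{4.1}
$$

The function $\Omega$ is bounded, $|\Omega'|\le1$, and $|\Omega'(y)-\Omega'(\tilde y)|\le3\omega(|y-\tilde y|)$. After multiplying $a$ by a small constant, we may assume that the equation belongs to $\mathcal P(\omega,1)$.

In the next two lemmas $\rho=\infty$ is allowed. We write $w=(y,z)$, and $\Phi_y$ denotes the $y$-component of $\Phi$.

**Lemma 4.2** *For the driver (4.1) and all $\theta\in\mathcal K$,*

$$
|w|+\omega(|w|)+|\nabla_w\psi(\theta)|\le C|G(\theta)|,\qquad \mathbb P\big(|\Phi_y(\theta,\xi)|\ge c\big)\ge c.\tag{4.2}
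$$

*Moreover, $\nabla\psi$ is not locally Lipschitz unless $\omega(s)=O(s)$.*

**Proof** Put $V=y+z\zeta$ and $Q=V-a(\zeta)(1+\Omega(V))$. Then

$$
\mathcal Y_N=Q+\sum_{n\ge1}\mathcal Z_n\Delta W_n,\qquad \psi=\mathbb EQ^2+\sum_{n\ge1}h_n\mathbb E|\mathcal Z_n|^2,
$$

and the last sum does not depend on $w$. We omit the arguments $\zeta$ and $V$. Since $\mathbb E[aV]=0$ and $0\le\Omega\le|V|$,

$$
\begin{aligned}
\tfrac12\langle w,\nabla_w\psi\rangle
&=\mathbb EV^2-\mathbb E[aV^2\Omega']-\mathbb E[aV\Omega]+\mathbb E[a^2(1+\Omega)V\Omega']\\
&\ge\tfrac12\mathbb EV^2+\mathbb E\Big[a^2\frac{|V|\,\omega(|V|)}{1+V^2}\Big]
\ \ge\ c|w|\big(|w|+\omega(|w|)\big).
\end{aligned}\tag{4.3}
$$

For $|w|\le1$, the last inequality follows from (2.2) and compactness of the set of directions $w/|w|$. For $|w|\ge1$, the term $\frac12\mathbb EV^2$ suffices.

By (2.4), $\langle w,\nabla_w\psi\rangle\le C|w||G|$. Hence $|w|+\omega(|w|)\le C|G|$. Next, $\nabla_w\psi=2\mathbb E[Q(1-a\Omega')(1,\zeta)]$ and $\mathbb E[a\,(1,\zeta)]=0$, so

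$$
|\nabla_w\psi|\le C\,\mathbb E\big[(|V|+\omega(|V|))(1+|\zeta|)\big]\le C\big(|w|+\omega(|w|)\big).
$$

This proves the first part of (4.2). It also shows that $\nabla_w\psi=0$ at $w=0$, while (4.3) gives $|\nabla_w\psi|\ge c\,\omega(|w|)$. The last assertion follows.

Integrating (4.3) along rays gives $\mathbb EQ^2\ge\mathbb Ea^2+c|w|^2$. Also $\mathbb EQ^4\le C(1+|w|)^4$. By the Paley–Zygmund inequality, $\mathbb P(|Q|\ge c)\ge c$. Each increment $\mathcal Z_n\Delta W_n$ is symmetric given the past, so $\mathbb P(|\mathcal Y_N|\ge|Q|\mid\zeta)\ge2^{-N}$. Finally, $|\Phi_y|=2|\mathcal Y_N|\,|1-a\Omega'|\ge|\mathcal Y_N|$. $\square$

The next lemma expresses the fact that steps of size at least $s\omega(s)$ push $y$ away from zero, unless the gradient is already of order $\omega(s)$. Fix $\bar\gamma\ge1$, on which the constants may now depend. For $0<s\le1$, put

$$
\varepsilon=\omega(s),\qquad \varphi(y)=\varepsilon\big(\sqrt{s^2+y^2}-s\big).
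$$

**Lemma 4.3** *For the driver (4.1), let $\theta\in\mathcal K$ and $0<\gamma\le\bar\gamma$. The $y$-component $y^+$ of $\Pi(\theta-\gamma\Phi(\theta,\xi))$ satisfies*

$$
\mathbb E\varphi(y^+)-\varphi(y)\ge c\gamma\varepsilon^2\mathbf 1_{\{\gamma\ge s\varepsilon\}}-C\gamma|G(\theta)|^2,\tag{4.4}
$$

*with constants independent of $s$ and $\gamma$.*

**Proof** The function $\varphi$ is even and convex, and $\varphi(0)=0$. By (2.2) and (4.2),

$$
|\varphi'(y)|\le\varepsilon\min\{1,|y|/s\}\le\omega(|y|)\le C|G|.
$$

Put $B(y,\Delta)=\varphi(y+\Delta)-\varphi(y)-\varphi'(y)\Delta\ge0$. Since $\varphi''\ge c\varepsilon/s$ on $[-2s,2s]$, convexity gives

$$
B(y,\Delta)\ge c\varepsilon\min\{\Delta^2/s,|\Delta|\}\qquad\text{for }|y|\le s.\tag{4.5}
$$

Note that $\varepsilon\min\{\gamma^2/s,\gamma\}\ge\gamma\varepsilon^2$ when $\gamma\ge s\varepsilon$.

Now let $\Delta=y^+-y$. If $|y|\le\rho/2$, then $|\Delta|\ge\min\{\gamma|\Phi_y|,\rho/2\}$. By (4.2), there is $c_1\in(0,1]$ such that

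$$
\mathbb P(|\Delta|\ge c_1\gamma)\ge c_1\qquad\text{for }|y|\le\rho/2.\tag{4.6}
$$

Put $c_2=\min\{c_1^2/4,\rho/(2\bar\gamma)\}$.

*Case One: $|y|\le c_2\gamma$.* By (4.6), $|y^+|\ge c_1\gamma/2$ with probability at least $c_1$. By convexity, $\varphi(y)\le\frac{c_1}2\varphi(c_1\gamma/2)$. The left side of (4.4) is thus at least $\frac{c_1}2\varphi(c_1\gamma/2)=\frac{c_1}2B(0,c_1\gamma/2)$, and (4.5) applies.

*Case Two: $|y|>c_2\gamma$.* If $\rho=\infty$, then $\Delta=-\gamma\Phi_y$. Otherwise the projection acts only when $|y|+\gamma|\Phi_y|>\rho$, and Lemma 4.1 gives

$$
\mathbb E|\Delta+\gamma\Phi_y|\le\frac\gamma\rho\,\mathbb E\big[|\Phi_y|(|y|+\gamma|\Phi_y|)\big]\le C\gamma|y|.
$$

For either value of $\rho$, (4.2) gives $|\mathbb E\Delta|\le C\gamma|G|$. Therefore

$$
\mathbb E\varphi(y^+)-\varphi(y)\ge\mathbb EB(y,\Delta)-C\gamma|G|^2.
$$

If $|y|\le\min\{s,\rho/2\}$, then (4.5) and (4.6) give (4.4). Otherwise $\varepsilon\le C|G|$ by (4.2), and (4.4) follows by enlarging $C$. $\square$

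Let $s_K\in(0,1]$ be the unique root of $Ks\,\omega(s)^3=1$, and put $\varepsilon_K=\omega(s_K)$. For $\omega=\omega_\alpha$ we have $\varepsilon_K=K^{-\alpha/(1+3\alpha)}$.

**Theorem 4.1** *Let $\omega$ be a modulus.*

(a) *Let $\rho<\infty$. For every equation in $\mathcal P(\omega,L)$, Algorithm 1 with $\gamma_k=s_K\varepsilon_K$ satisfies $\mathbb E|G(\Theta_R)|^2\le C\varepsilon_K^2$.*

(b) *Let $\rho\le\infty$, take the driver (4.1), and let $\Theta_1$ have $y$-component $y_1\ne0$. For every $K$ and all deterministic $\gamma_1,\dots,\gamma_K\in(0,\bar\gamma]$,*

$$
\mathbb E|G(\Theta_R)|^2\ge c\,\varepsilon_K^2.
$$

*For a constant learning rate $\gamma=s\omega(s)$ with $0<s\le1$, one also has*

$$
\mathbb E|G(\Theta_R)|^2\ge c\Big(\frac1{1+K\gamma}+\omega(s)^2\Big).\tag{4.7}
$$

*Here $c$ may depend on $y_1$ and $\bar\gamma$.*

**Proof** Part (a) follows from Lemma 4.1 and Theorem 3.1, since $1/(Ks_K\varepsilon_K)=\varepsilon_K^2$.

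For (b), note that $\Phi$ has polynomial growth in $(\theta,\xi)$. So the iterates have all moments, even if $\rho=\infty$. Let $y_k$ be the $y$-component of $\Theta_k$, and put

$$
\tau_k=\sum_{j<k}\gamma_j,\qquad \tau=\tau_{K+1},\qquad \mathcal E=\mathbb E|G(\Theta_R)|^2,\qquad S=\sum_{k=1}^K\gamma_k\mathbb E|G(\Theta_k)|^2=\tau\mathcal E.
$$

**Step One** We show that

$$
(1+\tau)\mathcal E\ge c.\tag{4.8}
$$

The quantity $|\mathbb Ey_{k+1}-\mathbb Ey_k|$ is at most $C\gamma_k$ if $\rho<\infty$. It is at most $\gamma_k(1+\mathbb E|G(\Theta_k)|^2)$ if $\rho=\infty$. Hence $|\mathbb Ey_k-y_1|\le C(\tau_k+S)$.

Let $c_3>0$ be small and suppose that $S\le c_3$. For every $k$ with $\tau_k\le c_3$ we then have $|\mathbb Ey_k|\ge|y_1|/2$, and so $\mathbb E|G(\Theta_k)|^2\ge c$ by (4.2). The learning rates with these indices sum to at least $\min\{c_3,\tau\}$. Thus $S\ge c\min\{1,\tau\}$, whether or not $S\le c_3$. This gives (4.8).

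**Step Two** Fix $s\in(0,1]$ and $\varepsilon=\omega(s)$. Let $\tau^*$ be the sum of those $\gamma_k$ that are smaller than $s\varepsilon$. We sum (4.4) over the first $k-1$ steps and use $0\le\varphi(y)\le|y|\le1+C|G|^2$. This gives

$$
c\varepsilon^2(\tau_k-\tau^*)\le CS+1+C\,\mathbb E|G(\Theta_k)|^2.
$$

Average this inequality with the weights $\gamma_k/\tau$. Since

$$
\sum_k\gamma_k\tau_k=\frac12\Big(\tau^2-\sum_k\gamma_k^2\Big)\ge\frac12\tau(\tau-\bar\gamma),
$$

we obtain

$$
\varepsilon^2(1+\tau)\le C\big(1+\varepsilon^2\tau^*+(1+\tau)\mathcal E\big).
$$

By (4.8), it follows that $\mathcal E\ge c\varepsilon^2$ whenever $\varepsilon^2\tau^*\le1$.

For $s=s_K$ we have $\varepsilon^2\tau^*\le Ks\varepsilon^3=1$, which proves the first claim. For the constant learning rate $s\omega(s)$ we have $\tau^*=0$. Together with (4.8), this proves (4.7). $\square$

**Corollary 4.1** *Let $\eta_K\in(0,1]$ tend to zero. There is a scalar equation whose driver is bounded, Lipschitz and continuously differentiable, such that in the setting of Theorem 4.1(b) one has $\mathbb E|\nabla\psi(\Theta_R)|^2\ge c\eta_K^2$ for all $K$ and all deterministic learning rates in $(0,\bar\gamma]$.*

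**Proof** Let $\omega$ be the least concave nondecreasing majorant of the points $(0,0)$, $(1,1)$ and $(1/K,\eta_K)$, $K\ge1$. It is a modulus because $\eta_K\to0$. Since $s_K\ge1/K$, we have $\varepsilon_K\ge\eta_K$. $\square$

**Remark 4.1** For $\omega_\alpha$, the learning rate in Theorem 4.1(a) is $K^{-(1+\alpha)/(1+3\alpha)}$. The learning rate recommended in [18, Remark 4.1] has order $K^{-1/2}$. By (3.1) and (4.7), its worst-case rate is exactly $K^{-\alpha/(2+2\alpha)}$, which is slower for every $\alpha<1$.

### 4.2 Convergence for arbitrary algorithms

A *$K$-query algorithm* chooses $\theta_1,\dots,\theta_K\in\mathcal K$ in turn and then outputs $\theta_{K+1}\in\mathcal K$. Each choice is a measurable function of a random seed and the earlier answers. The algorithm knows the class, the dimensions, the partition and the architecture.

For the lower bound, the answer to $\theta$ is the entire function $\xi\mapsto(\phi(\theta,\xi),\Phi(\theta,\xi))$. This covers arbitrary batches, chosen or reused paths, and exact expectations. Momentum and adaptive learning rates are also covered.

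We now construct the second example. Let $0<\alpha<1$, let $m$ be the power of two with $K<m\le2K$, and take $\Gamma$ from Theorem 3.3. Split $y=(y^0,y')$ and $z=(z^0,z')$ in $\mathbb R\times\mathbb R^{r-1}$. Let $U$ be a matrix with orthonormal columns $u_1,\dots,u_m\in\mathbb R^{r-1}$. For a small constant $\kappa\in(0,1]$, put

$$
\delta=\kappa m^{-1/(1+\alpha)},\qquad F(v)=\kappa\delta^{1+\alpha}\,\Gamma(U^Tv/\delta).
$$

By Theorem 3.3(i), $|F|+|\nabla F|\le C\kappa$ on $\{|v|\le4\rho\}$, and the $\alpha$-Hölder seminorm of $\nabla F$ is at most $C\kappa$.

Choose a new smooth even function $a$, supported where $x^2\le\min\{1,t_1/2\}$, such that

$$
\mathbb Ea(\zeta)=0,\qquad \mathbb Ea(\zeta)^2=1,\qquad a(0)\ne0.
$$

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,3\rho]$ and to $0$ on $[4\rho,\infty)$. For a large constant $A$, set

$$
\Upsilon(v)=\sqrt{A^2+\chi(|v|)\big(F(v)-|v|^2\big)},\qquad f(t,x,y,z)=\frac{\beta(t)}{h_1}a(x)\big(\Upsilon(y'),0,\dots,0\big).\tag{4.9}
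$$

Both $|\nabla\Upsilon|$ and the Hölder seminorm of $\nabla\Upsilon$ are at most $C/A$. Once $A$ is fixed, the equation belongs to $\mathcal P(\omega_\alpha,L_0)$ for some $L_0$ independent of $K$, $r$ and $U$.

**Lemma 4.4** *One can choose $A$ and $\kappa$, independently of $K,r,U$, so that every $\theta\in\mathcal K$ with $|\langle u_m,y'\rangle|+|\langle u_m,z'\rangle|\le\delta$ satisfies*

$$
|G(\theta)|\ge cK^{-\alpha/(1+\alpha)}.
$$

**Proof** In this proof $C$ does not depend on $A$ or $\kappa$. Write $V=y'+\zeta z'$ and $\nu=t_1-\mathbb E[a^2\zeta^2]\ge t_1/2$. On the support of $a(\zeta)$ we have $|V|\le2\rho$. Expanding the loss gives

$$
\psi=\mathbb E[a^2F(V)]+\nu|z'|^2+(y^0)^2+t_1(z^0)^2-2\mathbb E\big[(y^0+z^0\zeta)\,a\Upsilon(V)\big]+\psi_1,\tag{4.10}
$$

where $\psi_1$ does not depend on $(y,z)$. The term $|y'|^2$ has cancelled against the term $-|v|^2$ in $\Upsilon^2$.

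Put $p=-\mathbb E[a^2\nabla F(V)]$ and $\eta=|G(\theta)|$. We may assume that $\eta\le\kappa$. By Theorem 3.3(ii), $-\nabla F$ is everywhere a nonnegative combination of the $u_i$. Since $|\zeta|\le1$ on the support of $a$, it follows that

$$
|\mathbb E[a^2\zeta\nabla F(V)]|\le|p|\le C\kappa.
$$

The product of $a^2$ and the density of $\zeta$ is bounded below on some interval $[-2\ell,2\ell]\subset[-1,1]$. Apply Theorem 3.3(iv) to $x(t)=U^T(y'+t\ell z')/\delta$ and use the signs again. This gives

$$
|p|\ge c\kappa\delta^\alpha.\tag{4.11}
$$

It remains to prove that $|p|\le C\eta$.

Since $\mathbb Ea=\mathbb E[\zeta a]=0$, subtracting $\Upsilon(y')$ gives

$$
|\mathbb E[a\Upsilon(V)]|+|\mathbb E[\zeta a\Upsilon(V)]|\le C|z'|.
$$

In particular, the gradient of (4.10) in $(y,z)$ is bounded by $C$. By (2.4), there are $\lambda,\lambda'\ge0$ with

$$
|\nabla_y\psi+\lambda y|+|\nabla_z\psi+\lambda'z|\le C\eta.\tag{4.12}
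$$

The $y^0$- and $z^0$-components of (4.12) give $|y^0|+|z^0|\le C(\eta+|z'|)$. The gradient in $(y',z')$ of the last expectation in (4.10) is therefore at most $C(\eta+|z'|)/A$. The other components of (4.12) give

$$
2\nu|z'|\le|p|+C\eta+\frac CA|z'|,\qquad |p-\lambda y'|\le C\eta+\frac CA|z'|.
$$

For $A$ large enough, we conclude that

$$
|z'|\le C(\eta+|p|)\le C\kappa,\qquad |p-\lambda y'|\le C\eta+\tfrac14|p|.\tag{4.13}
$$

If $\lambda=0$, then $|p|\le C\eta$ follows at once. If $\lambda>0$, then (2.4) gives $|y'|\ge\rho-\eta-|y^0|\ge\rho-C\kappa$. By Theorem 3.3(ii), the coordinate $\langle p,u_i\rangle\ge0$ can be nonzero only if $\langle y',u_i\rangle\le\delta\bar x_i+|\langle z',u_i\rangle|$. For $\kappa$ small enough, this yields

$$
\langle p,y'\rangle\le|p|\,(\delta|\bar x|+|z'|)\le C\kappa|p|\le\tfrac12|p||y'|.
$$

Hence $|p-\lambda y'|^2\ge\frac34|p|^2$, and (4.13) again gives $|p|\le C\eta$. Together with (4.11), this proves the lemma. $\square$

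**Theorem 4.2** *Let $\rho<\infty$.*

(a) *Let $0<\alpha\le1$ and $K\ge2$. There is an algorithm that evaluates $\Phi$ at no more than $K$ pairs $(\theta,\xi)$ and whose output $\hat\theta$ satisfies, for every equation in $\mathcal P(\omega_\alpha,L)$,*

$$
\big(\mathbb E|G(\hat\theta)|^2\big)^{1/2}\le C
\begin{cases}
K^{-\alpha/(1+\alpha)},&\alpha<1/2,\\
K^{-1/3}(\log K)^{2/3},&\alpha=1/2,\\
K^{-1/3},&\alpha>1/2.
\end{cases}
$$

(b) *Let $0<\alpha<1$, $q=d=1$ and $L\ge L_0$, where $L_0$ depends only on $\alpha$, $\rho$ and the partition. For every $K$ and every $K$-query algorithm, there is an equation in $\mathcal P(\omega_\alpha,L)$ with $r\le CK^4$ components for which*

$$
\mathbb P\big(|G(\theta_{K+1})|\ge cK^{-\alpha/(1+\alpha)}\big)\ge\tfrac12.
$$

*Consequently, the rate $O(K^{-1/4})$ is attainable on every class $\mathcal P(\omega_\alpha,L)$, with a constant independent of $r$, if and only if $\alpha\ge1/3$.*

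**Proof** For (a), use Lemma 4.1, Theorem 3.2 and Remark 3.1, with the largest $J$ whose cost bound is at most $K$. For bounded $K$ the claim follows from $|G|\le M$.

For (b), we follow the random rotation argument of [4]. Take $r=m+\lceil64m^2\rho^2/\delta^2\rceil\le CK^4$. Choose $U$ uniformly among matrices with orthonormal columns, independently of the seed. Let $F_k$ be defined like $F$, with the coordinates of $U^Tv$ after the $k$-th replaced by zero.

Consider the auxiliary run in which query $k$ is answered using $F_k$ in place of $F$. Its point $\theta_k$, with components $y_k'$ and $z_k'$, depends only on the seed and $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $r-m$. Thus $\langle u_j,y_k'\rangle$ and $\langle u_j,z_k'\rangle$ have second moments at most $\rho^2/(r-m)$. By Chebyshev's inequality, the event

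$$
|\langle u_j,y_k'\rangle|<\frac\delta4,\quad |\langle u_j,z_k'\rangle|<\frac\delta4\qquad\text{for all }k\le K+1,\ k\le j\le m,\tag{4.14}
$$

fails with probability at most $32m^2\rho^2/(\delta^2(r-m))\le1/2$.

The answer to $\theta_k$ involves $F$ and $\nabla F$ only on the segment $\{y_k'+xz_k':|x|\le1\}$. On the event (4.14), Theorem 3.3(iii) shows that $F=F_k$ near this segment. By induction on $k$, the true and auxiliary runs coincide on that event, and Lemma 4.4 applies to their output. Averaging over $U$ gives a fixed $U$ with the stated property.

Finally, $\alpha/(1+\alpha)\ge1/4$ exactly when $\alpha\ge1/3$. $\square$

## 5 Comparison of the Rates

The table lists the worst-case root mean square of $G$ over $\mathcal P(\omega_\alpha,L)$, for $q=d=1$ and $L$ large.

| Method | Range | Rate |
|---|---|---|
| RSG, learning rate $K^{-1/2}$ | $0<\alpha\le1$ | exactly $K^{-\alpha/(2+2\alpha)}$ |
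| RSG, best bounded deterministic learning rates | $0<\alpha\le1$ | exactly $K^{-\alpha/(1+3\alpha)}$ |
| Best algorithm | $0<\alpha<1/2$ | exactly $K^{-\alpha/(1+\alpha)}$ |
| Best algorithm | $\alpha=1/2$ | $K^{-1/3}$, up to a logarithm |
| Best algorithm | $1/2<\alpha<1$ | between $K^{-\alpha/(1+\alpha)}$ and $K^{-1/3}$ |

At the threshold $\alpha=1/3$, the first three rows give $K^{-1/8}$, $K^{-1/6}$ and $K^{-1/4}$.

We have not closed the gap in the last row for algorithms limited to $K$ evaluations of $\Phi$. Both examples are adapted to the given partition, and their constants are not uniform under its refinement. Theorem 4.1(b) concerns the randomized output of the RSG method. Theorem 4.2(b) allows any output, but uses systems whose size grows with $K$.

## 6 Appendix

**Proof of Theorem 3.1** Put $\varepsilon=\omega(s)$ and $\mu=4M\varepsilon/s\ge4$, and define

$$
\Psi(\theta)=\min_{v\in\mathcal K}\Big(\psi(v)+\frac\mu2|v-\theta|^2\Big).
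$$

Then $0\le\Psi\le M$ on $\mathcal K$. Fix $\theta\in\mathcal K$ and a minimizer $\hat\theta$, and put $p=\mu|\hat\theta-\theta|$. By Assumptions A and (2.2),

$$
|\nabla\psi(\theta)-\nabla\psi(\hat\theta)|\le M\varepsilon\big(1+|\hat\theta-\theta|/s\big)=M\varepsilon+p/4.\tag{6.1}
$$

The first-order condition at $\hat\theta$ is

$$
\langle\nabla\psi(\hat\theta)+\mu(\hat\theta-\theta),\,v-\hat\theta\rangle\ge0\qquad\text{for all }v\in\mathcal K.
$$

Taking $v=\theta$ and using (6.1), we get

$$
\mu\langle\nabla\psi(\theta),\hat\theta-\theta\rangle\le-\tfrac34p^2+M\varepsilon p\le-\tfrac12p^2+M^2\varepsilon^2.\tag{6.2}
$$

The same condition says that $\hat\theta=\Pi(\hat\theta-\nabla\psi(\hat\theta)-\mu(\hat\theta-\theta))$. Since $\Pi$ is nonexpansive,

$$
|G(\theta)|\le2|\hat\theta-\theta|+p+M\varepsilon+p/4\le2p+M\varepsilon.\tag{6.3}
$$

Let $\theta^+=\Pi(\theta-\gamma\Phi(\theta,\xi))$. We use $\hat\theta$ as a competitor in $\Psi(\theta^+)$, and then (6.2), (6.3) and $\mu\gamma=4M\varepsilon^2$:

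$$
\begin{aligned}
\mathbb E\Psi(\theta^+)&\le\Psi(\theta)+\mu\gamma\langle\nabla\psi(\theta),\hat\theta-\theta\rangle+\tfrac12\mu\gamma^2M^2\\
&\le\Psi(\theta)-\tfrac1{16}\gamma|G(\theta)|^2+4M^3\gamma\varepsilon^2.
\end{aligned}
$$

Summing over the $K$ steps proves (3.1). $\square$

**Proof of Theorem 3.2** Each $\theta_{k+1}$ is a convex combination of two points of $\mathcal K$, and $|\theta_{k+1}-\theta_k|\le s$. Level $j$ is used at most $m2^{-j}$ times. The number of evaluations is therefore at most

$$
2m\sum_{j=0}^J2^{-j}B_j\le4m\Sigma^2\le8\Sigma^2\varepsilon^{-1-1/\alpha}.
$$

Put $e_k=v_k-\nabla\psi(\theta_k)$. At level $J$ we have $\mathbb E|e_k|^2\le M^2/B_J$. At a level $j<J$, the difference $e_k-e_{k-2^j}$ has mean zero given the past. Its conditional second moment is at most $M^2(2^js)^{2\alpha}/B_j$. The index $k-2^j$ has a higher level than $k$, so each level occurs at most once when this recursion is unwound. Since $2^Js=1$,

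$$
\mathbb E|e_k|^2\le M^2\varepsilon^2\sum_{j=0}^J\frac{2^{2\alpha j}}{B_j}\le M^2\varepsilon^2.\tag{6.4}
$$

The defining inequality of the projection gives $\langle v_k,D_k\rangle\ge|D_k|^2$. Hence

$$
\begin{aligned}
\psi(\theta_{k+1})&\le\psi(\theta_k)-\frac{s|D_k|^2}{\max\{s,|D_k|\}}+s|e_k|+Ms\varepsilon\\
&\le\psi(\theta_k)-s|D_k|+s^2+s|e_k|+Ms\varepsilon.
\end{aligned}
$$

We sum over $k$ and use $ms\ge1/\varepsilon$ and $s\le\varepsilon$. On every run this gives

$$
\bar D:=\frac1m\sum_k|D_k|\le3M\varepsilon+\frac1m\sum_k|e_k|.
$$

By (6.4), $\mathbb E\bar D^2\le16M^2\varepsilon^2$. If $R_1,R_2$ are the two uniform indices, then

$$
\mathbb E|D_R|^2\le\mathbb E\big[|D_{R_1}||D_{R_2}|\big]=\mathbb E\bar D^2,\qquad \mathbb E|e_R|^2\le\mathbb E|e_{R_1}|^2+\mathbb E|e_{R_2}|^2\le2M^2\varepsilon^2.
$$

The theorem follows from $|G(\theta_R)|\le|D_R|+|e_R|$. $\square$

**Proof of Theorem 3.3** Here $C$ depends only on $\alpha$. Fix three smooth nondecreasing functions on $\mathbb R$:

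- $H$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$;
- $\Lambda$ vanishes on $(-\infty,1/2]$, has slope $1$ on $[1,3]$, and is constant on $[4,\infty)$;
- $P_0$ vanishes on $(-\infty,-4]$, has slope $1$ on $[-3,3]$, and is constant on $[4,\infty)$.

Put $s_l=2^{l/(1+\alpha)}$. We define $P_l:\mathbb R^{2^l}\to[0,\infty)$ recursively, writing $\Delta_l=\sup P_l$. Split $x\in\mathbb R^{2^{l+1}}$ into halves $x',x''$. Let $u$ and $v$ be the last coordinates of $x'$ and $x''$, respectively. For a function $Q$ on $\mathbb R^{2^l}$, set

$$
(\mathcal T_lQ)(x)=\big(1-H(u/s_l-1)\big)Q(x')+H(u/s_l-2)\,Q(x''),
$$

and define

$$
P_{l+1}=\mathcal T_lP_l+E_{l+1},\qquad E_{l+1}(x)=H(u/s_l-1)\Delta_l+(l+1)^2s_l\big(\Lambda(u/s_l)+\Lambda(v/s_l)\big).\tag{6.5}
$$

As $u$ moves from $s_l$ to $2s_l$, the first half is replaced by its maximal value $\Delta_l$. As $u$ moves on to $3s_l$, the second half is switched on. The two halves are never active together.

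For $m=2^J$, put

$$
\Gamma(x)=-P_J(x)+\frac{|n(x)|^{1+\alpha}}{1+\alpha},\qquad n_i(x)=\max\{0,-x_i-1\}.
$$

**Step One: Proof of (i).** We have $\Delta_{l+1}\le2\Delta_l+C(l+1)^2s_l$ and $\sum_l(l+1)^2s_l2^{-l}<\infty$. Hence $\Delta_l\le C2^l=Cs_l^{1+\alpha}$, and in particular $\Gamma\ge-Cm$.

Put $E_0=P_0$ and $\|Q\|_{(j)}=\sum_{i=0}^2s_j^i\sup\|D^iQ\|$. Then $\|E_j\|_{(j)}\le Cs_j^{1+\alpha}$. At every point, one of the two factors in $\mathcal T_l$ vanishes with all its derivatives. The product rule therefore gives

$$
\|\mathcal T_lQ\|_{(j)}\le(1+Cs_j/s_l)\|Q\|_{(j)},\qquad l\ge j.
$$

The product of these factors over $l\ge j$ is bounded. So $P_J=\sum_{j\le J}Q_j$, where $Q_j=\mathcal T_{J-1}\cdots\mathcal T_jE_j$ satisfies $\|Q_j\|_{(j)}\le Cs_j^{1+\alpha}$. Since $0<\alpha<1$,

$$
|\nabla P_J(x)-\nabla P_J(\tilde x)|\le C\sum_{j\ge0}\min\{s_j^\alpha,\ s_j^{\alpha-1}|x-\tilde x|\}\le C|x-\tilde x|^\alpha.
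$$

The second term of $\Gamma$ has gradient $-|n|^{\alpha-1}n$, taken as zero where $n=0$. This is $\alpha$-Hölder with a dimension-free constant, because $n$ is $1$-Lipschitz. Near the origin $\Gamma(x)=-P_0(x_1)$, which gives the bounds at $0$.

**Step Two: Proof of (ii).** Since $0\le P_l\le\Delta_l$, induction in (6.5) shows that $P_l$ is nondecreasing in every coordinate. Thus $\partial_i\Gamma\le0$.

Let $\bar x^{(0)}=4$. Form $\bar x^{(l+1)}$ from two copies of $\bar x^{(l)}$ by raising the last entry of each copy to $4s_l$. By induction, $\partial_iP_l(x)=0$ when $x_i>\bar x_i^{(l)}$. Also

$$
|\bar x^{(l+1)}|^2\le2|\bar x^{(l)}|^2+32s_l^2.
$$

Since $s_{l+1}^2/s_l^2=2^{2/(1+\alpha)}>2$, we get $|\bar x^{(J)}|\le Cs_J=Cm^{1/(1+\alpha)}$. We take $\bar x=\bar x^{(J)}$. The second term of $\Gamma$ has zero $i$-th derivative when $x_i>-1$, so (ii) follows.

**Step Three: Proof of (iii).** We show by induction that, on the set where $|x_j|\le1/2$ for all $j\ge k$, the function $P_l$ depends only on $x_1,\dots,x_k$. This is clear for $l=0$.

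If $k\le2^l$, then $u,v\le1/2$, so $P_{l+1}(x)=P_l(x')$. If $k>2^l$, then $\Lambda(v/s_l)=0$, so $x''$ enters only through $P_l(x'')$. In both cases the induction hypothesis applies. Finally, $n_j(x)=0$ for $j\ge k$.

**Step Four: An estimate on segments.** Let $x(t)$ be affine on a bounded interval $I$, with values in $\mathbb R^{2^l}$. Suppose that all its coordinates are at least $-3$ and that its last coordinate is at most $s_l$. We claim that

$$
|I|\le A_l\max_i\int_I\partial_iP_l(x(t))\,dt,\qquad A_l=1+4\sum_{j=1}^lj^{-2}<8.\tag{6.6}
$$

For $l=0$ this holds because $P_0'=1$ on $[-3,1]$. At level $l+1$, let $\eta$ denote the maximum in (6.6). Cover $I$ by its four subintervals

$$
I_-=\{u<s_l\},\qquad I_u=\{s_l\le u\le3s_l\},\qquad I_v=\{v>s_l\},\qquad I_+=\{u>3s_l,\ v\le s_l\}.
$$

On $I_u$ we have $\partial_uP_{l+1}\ge(l+1)^2$. On $I_v$ we have $\partial_vP_{l+1}\ge(l+1)^2$, because $v\le s_{l+1}\le2s_l$. Hence

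$$
|I_u|,\ |I_v|\le\frac{\eta}{(l+1)^2}.
$$

On $I_-$, the partial derivatives of $P_{l+1}$ dominate those of $P_l(x')$. On $I_+$, they dominate those of $P_l(x'')$. By induction, $|I_-|\le A_l\eta$ and $|I_+|\le A_l\eta$. If one of these two intervals is empty, (6.6) follows.

If both are nonempty, the affine function $u$ crosses all of $[s_l,3s_l]$. On $I_-$ it stays in $[-3,s_l]$, which has length at most $4s_l$. So $|I_-|\le2|I_u|$, and

$$
|I|\le|I_+|+3|I_u|+|I_v|\le\Big(A_l+\frac4{(l+1)^2}\Big)\eta=A_{l+1}\eta.
$$

**Step Five: Proof of (iv).** Put

$$
p=-\int_{-2}^2\nabla\Gamma(x(t))\,dt=\int_{-2}^2\big(\nabla P_J+|n|^{\alpha-1}n\big)(x(t))\,dt.
$$

Both terms of the integrand have nonnegative coordinates. If all coordinates of $x(t)$ are at least $-3$ on $[-1,1]$, then (6.6) gives $|p|\ge1/4$, which suffices.

Otherwise the convex function $\mu(t)=|n(x(t))|$ exceeds $2$ at some $t_*\in[-1,1]$. After reversing $t$ if necessary, $\mu$ is nondecreasing on $[t_*,2]$. For $j\ge1$, let $[\tau,\tau']$ be the part of $[t_*,2]$ on which $2^j\le\mu\le2^{j+1}$, if it is nonempty. Put $w=n(x(\tau))+n(x(\tau'))$.

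Then $|w|\le2^{j+2}$. By convexity of each $n_i$, we also have $w\ge n(x(t))$ coordinatewise on $[\tau,\tau']$. Consequently,

$$
2^{j+2}|p|\ge\langle p,w\rangle\ge\int_\tau^{\tau'}\mu(t)^{1+\alpha}dt\ge(\tau'-\tau)\,2^{j(1+\alpha)}.
$$

These intervals cover $[t_*,2]$, which has length at least $1$. Summing over $j$ gives

$$
1\le4|p|\sum_{j\ge1}2^{-j\alpha}=\frac{4|p|}{2^\alpha-1}.\qquad\square
$$
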